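# Constrained Optimization of Discontinuous Systems beyond Lower Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ermoliev and Norkin proved a necessary optimality condition, in terms of mollifier subgradients, for a lower semicontinuous function on a closed set $K\subseteq R^n$. They assumed that the minimal value is approached through continuity points lying in $K$. We remove both continuity assumptions for mollifiers that are dilations of a compactly supported $C^1$ kernel. The condition then holds for every locally integrable function that is locally bounded below and is evaluated on $K$ as the lower limit of its averages over balls. It extends to a Fritz John rule with inequality constraints of the same kind and locally integrable equality constraints, the latter understood through approximate limits. Examples show that in this generality the rule with limiting subgradients is false, and that our rule fails if one admits arbitrary mollifiers, or arbitrary values between the lower and upper limits of the averages.

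**Key words:** Discontinuous Systems, Necessary Optimality Conditions, Mollifier Subgradients, Measurable Constraints, Precise Representatives.

## 1 Introduction

We study necessary optimality conditions for the problem

$$\text{minimize } F_0(x) \tag{1}$$

$$\text{subject to } x\in K,\qquad F_i(x)\le 0\ \ (1\le i\le p),\qquad F_i(x)=0\ \ (p<i\le m), \tag{2}$$

where $K\subseteq R^n$ is closed and the functions $F_i$ are locally integrable. When $m=0$ we write $F$ for $F_0$.

Ermoliev, Norkin and Wets [6] defined subgradients of a discontinuous function as limits of gradients of its convolutions $F^k$ with mollifiers. For Lipschitz functions this device goes back to Warga [17]. The main theorem of Ermoliev and Norkin [5, Theorem 4.1] concerns the case $m=0$. It states that at a local minimizer $x$,

$$-g\in N_K(x)\quad\text{for some } g\in\partial_\psi F(x)\ \text{ or some nonzero } g\in\partial^\infty_\psi F(x). \tag{3}$$

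Here $N_K$ is the limiting normal cone, $\partial_\psi F$ collects the finite limits of $\nabla F^k$, and $\partial_\psi^\infty F$ the directions of the infinite ones. (In [5] the two cases form one relation in cosmic space.) The theorem has two hypotheses. The function $F$ is lower semicontinuous (lsc), which is a standing assumption of [5], and $F(x)$ is the limit of values of $F$ at continuity points that lie in $K$ and tend to $x$.

The general multiplier rules of variational analysis also rest on semicontinuity, since they require closed epigraphs and, for equality constraints, closed graphs. See Rockafellar and Wets [15, Theorem 8.15], Mordukhovich [14, Section 5.1], Kruger and Mehlitz [10], and Lara and Ramos [11]. The approximation theories of Burke and Hoheisel [4], Royset [16], and Li and Cui [12] use epi-convergence, whose limits are always lsc. Blot [3] weakens continuity assumptions but needs differentiability at the solution.

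Integral operators have been applied to wider classes of functions by Batukhtin and Maiboroda [1]; see also Bigil'deeva and Rolshchikov [2]. Recently Miasojedow and Zakrzewski [13] gave a method that finds mollifier-stationary points of unconstrained Borel measurable objectives. To relate the smoothed problems to the original one they assume strong lower semicontinuity.

The aim of this paper is a multiplier rule for data that need not be semicontinuous (Theorem 4.1). Its main special case is the following.

> Let the mollifiers be dilations of a compactly supported $C^1$ kernel. Let $F$ be locally integrable and locally bounded below, and let its value at each point of a closed set $K$ be the lower limit of its averages over small balls centred there. Then (3) holds at every local minimizer of $F$ on $K$ with finite value.

Every locally integrable function that is locally bounded below takes this form after a change on a null set. The full theorem admits inequality constraints of the same kind, and locally integrable equality constraints read as in (5) below. It also contains [5, Theorem 4.1] for arbitrary compactly supported smooth mollifiers. That semicontinuous case can be obtained from [14, 15], and the novelty lies in the passage beyond it.

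The difficulty is that $K$ may be a null set, while the functions $F^k$ depend on $F$ only up to null sets. A strict minimizer need not minimize the lsc envelope of $F$, and the smoothed problems may have no stationary points near it. We show by a Baire category argument that this can happen only in the presence of a singular multiplier.

Section 2 describes the classes of functions, and Section 3 the properties of their averages. Section 4 contains the optimality conditions and examples that delimit them. Section 5 draws a consequence for the approximation by smooth problems.

## 2 Some classes of measurable functions

Let $B(x,r)$ be the closed ball. For a locally integrable $F:R^n\to R\cup\{+\infty\}$, let $A_rF(x)$ be the average of $F$ over $B(x,r)$. This average is continuous in $x$.

**Definition 2.1** *The essential, approximate and mean lower limits of $F$ at $x$ are*

$$\underline F(x)=\lim_{r\downarrow0}\operatorname*{ess\,inf}_{B(x,r)}F,\qquad F^-(x)=\sup\{t\mid \lim_{r\downarrow 0}A_r(t-F)_+(x)=0\},\qquad F^\flat(x)=\liminf_{r\downarrow0}A_rF(x).$$

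*The upper limits $\overline F$, $F^+$, $F^\sharp$ are defined symmetrically.*

For locally bounded $F$, the numbers $F^\pm(x)$ are the usual approximate limits (see Evans and Gariepy [7]). The function $\underline F$ is lsc, $\overline F$ is upper semicontinuous, and

$$\underline F\le F^-\le F^\flat\le F^\sharp\le F^+\le\overline F. \tag{4}$$

We call $x$ a Lebesgue point if $A_r|F-F(x)|(x)\to0$. At such points, and hence almost everywhere, the four inner terms of (4) equal $F(x)$.

Throughout, an equality constraint in (2) means

$$F_i^-(x)\le 0\le F_i^+(x). \tag{5}$$

At a Lebesgue point this is the ordinary equation. At a jump it says that the jump passes through zero.

**Definition 2.2** *The function $F$ is mean lower semicontinuous (mean lsc) at $x$ if $F(x)\le F^\flat(x)$. The value $F(x)$ is accessible if $\underline F(x)\le F(x)$.*

These two properties replace the two hypotheses of [5]. Some form of accessibility is unavoidable: if $F(z)=z$ for $z\ne0$ and $F(0)=-1$, then $0$ is a local minimizer on $R$, although $\nabla F^k\equiv1$.

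**Proposition 2.1** *Let $F$ be locally integrable and locally bounded below.*

*(i) If $F$ is lsc at $x$, then $F(x)\le\underline F(x)$, so $F$ is mean lsc at $x$.*

*(ii) If $F$ is continuous at points $x^k\to x$ and $F(x^k)\to F(x)$, then $F(x)$ is accessible.*

*(iii) The function $F^\flat$ equals $F$ almost everywhere, is mean lsc everywhere, and has only accessible values.*

**Proof.** Part (i) follows from the definitions and (4). In (ii) we have $\underline F(x^k)=F(x^k)$, and $\underline F$ is lsc. For (iii), the limits in Definition 2.1 are the same for $F$ and $F^\flat$, so (4) applies. □

Mean lower semicontinuity passes to expectations under any distribution.

**Proposition 2.2** *Let $f(z,\omega)$ be jointly measurable, with $|f|$ bounded locally in $z$ by an integrable function of $\omega$. Put $F(z)=\mathbf E f(z,\omega)$. If $f(\cdot,\omega)$ is a.s. mean lsc at $x$, then so is $F$. If $A_rf(\cdot,\omega)(x)\to f(x,\omega)$ a.s., then $F(x)=F^\flat(x)$.*

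**Proof.** Fubini's theorem gives $A_rF(x)=\mathbf EA_rf(\cdot,\omega)(x)$. Apply Fatou's lemma for the first assertion and dominated convergence for the second. □

**Example 2.1** For any random pair $(a,b)\in R^n\times R$, the probability of exceeding a threshold, with ties broken by a fair coin, is
$$F(x)=\mathbf P\{\langle a,x\rangle>b\}+\tfrac12\mathbf P\{\langle a,x\rangle=b\}.$$
It satisfies $F=F^\flat$, but in general it is not lsc.

## 3 Averaged functions and their subgradients

**Definition 3.1** *Mollifiers are $C^1$ probability densities $\psi^k$ vanishing outside balls $B(0,\rho_k)$, where $\rho_k\to0$. The averaged functions of $F$ are the $C^1$ functions*
$$F^k(z)=\int F(u)\psi^k(z-u)\,du.$$

We shall use two conditions on the mollifiers.

**(M1)** There are $\gamma>0$ and balls $B(s^k,r_k)$ such that $\psi^k\ge\gamma r_k^{-n}$ on $B(s^k,r_k)$.

**(M2)** The sequence $\rho_k^n\max\psi^k$ is bounded.

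Both hold for the *dilations* $\psi^k=\theta_k^{-n}\psi(\cdot/\theta_k)$ of any compactly supported $C^1$ density $\psi$, along any sequence $\theta_k\downarrow0$.

**Definition 3.2** *Let $t\in R$. Consider all subsequences of indices $k$ and all points $z^k\to x$ with $F^k(z^k)\to t$. The set $\partial_\psi F(x|t)$ consists of the limits of $\nabla F^k(z^k)$. The set $\partial^\infty_\psi F(x|t)$ consists of $0$ and the limits of $\tau_k\nabla F^k(z^k)$ with $\tau_k\ge0$, $\tau_k\to0$.*

Omitting the requirement $F^k(z^k)\to t$ gives the larger sets $\partial_\psi F(x)$ and $\partial_\psi^\infty F(x)$ in (3). The requirement is modelled on the attentive convergence of [15]. It excludes some spurious stationary points. For instance, if $F(z)=z$ for $z\le0$ and $F(z)=1$ for $z>0$, then $0\in\partial_\psi F(0)$, whereas $\partial_\psi F(0|0)\subseteq[1,\infty)$.

The first two parts of the next lemma are a variant of the epi-convergence theorem of [6].

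**Lemma 3.1** *Let $F$ be locally integrable.*

*(i) If $z^k\to z$, then all cluster values of $F^k(z^k)$ lie in $[\underline F(z),\overline F(z)]$.*

*(ii) If $t\in R$ and $\underline F(z)\le t$, then $\limsup_k F^k(z^k)\le t$ for some $z^k\to z$. If also $t\le\overline F(z)$, one can have $F^k(z^k)\to t$.*

*(iii) For all $z$ and $k$ there is $w\in B(z,\rho_k)$ with $\underline F(w)\le F^k(z)\le\overline F(w)$.*

**Proof.** (i) The number $F^k(z^k)$ is a weighted average of $F$ over $B(z,\|z^k-z\|+\rho_k)$.

(ii) For $\epsilon>0$ the set $E=B(z,\epsilon)\cap\{F<t+\epsilon\}$ has positive measure. Since $F^k\to F$ in $L^1(E)$, we have $\inf_EF^k<t+\epsilon$ for all large $k$. A diagonal choice gives the first assertion. If $t\le\overline F(z)$, there are likewise $\tilde z^k\to z$ with $\liminf_k F^k(\tilde z^k)\ge t$. By the intermediate value theorem, the minimum of $|F^k-t|$ on the segment $[z^k,\tilde z^k]$ tends to zero.

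(iii) Put $t=F^k(z)$. Each of the sets $\{F\le t\}$ and $\{F\ge t\}$ meets $B(z,\rho_k)$ in positive measure, and so contains a Lebesgue point in this ball. Hence the closed sets $\{\underline F\le t\}$ and $\{\overline F\ge t\}$ both meet the ball. They cover it and it is connected, so they have a common point in it. □

The next lemma says that $F$ is almost constant wherever its average is close to the essential lower limit.

**Lemma 3.2** *Assume (M1) with $s^k=0$. Let $\alpha=\underline F(z)$ be finite, $z^k\to z$ and $\limsup_kF^k(z^k)\le\alpha$. Then*
$$A_{r_k}|F-\alpha|(z^k)\to0,$$
*and there are points $w^k$ with $\|w^k-z^k\|=o(r_k)$ and $\limsup_k\underline F(w^k)\le\alpha$.*

**Proof.** Let $\alpha_k$ be the essential infimum of $F$ on $B(z,\|z^k-z\|+\rho_k)$. Then $\alpha_k\to\alpha$. Since $r_k\le\rho_k$, for large $k$ we have
$$\gamma r_k^{-n}\int_{B(z^k,r_k)}|F-\alpha_k|\le F^k(z^k)-\alpha_k\longrightarrow0.$$
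This proves the first assertion.

Choose positive $\epsilon_k\to0$ with $A_{r_k}|F-\alpha|(z^k)\le\epsilon_k^{n+1}$. For large $k$ the average of $|F-\alpha|$ over $B(z^k,\epsilon_kr_k)$ is at most $\epsilon_k$. This ball therefore contains a Lebesgue point $w^k$ with $\underline F(w^k)\le F(w^k)\le\alpha+\epsilon_k$. □

## 4 Necessary optimality conditions

The proof of (3) in [5] passes to the limit along minimizers of smoothed problems. Without semicontinuity, these problems may have no stationary points near the solution, as the first example shows. In all examples of this section
$$n=3,\qquad m=0,\qquad K=\{z\mid z_3=0\},\qquad q(s)=1-s+s^2>0.$$

**Example 4.1** Let $h$ be a bounded continuous even function with $h(0)=0$ and $h(s)=1/\log\log(1/|s|)$ for small $s\neq0$. Put
$$F(z)=z_1^2+|z_2-2h(z_3)|-q(z_1)\,\mathbf 1\{h(z_3)<z_2<3h(z_3)\}.$$
On $K$ we have $F=z_1^2+|z_2|$, so $0$ is a strict minimizer. Every point of $K$ is a Lebesgue point. Indeed, $F$ is continuous at those with $z_2\ne0$, and for small $r$ and $z_3$ the inequality $h(z_3)<r$ forces $|z_3|<\exp(-e^{1/r})$.

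Take dilations of a kernel supported in $B(0,1)$, and write $\theta=\theta_k$. Replace $h(s)$ by $h(\max\{|s|,\theta^3\})$. This changes $F$ by a locally bounded amount on a slab of thickness $2\theta^3$, so it changes $\nabla F^k$ by $O(\theta)$.

Fix $z$ and put $\tau=h(|z_3|+\theta)$. For $|s-z_3|\le\theta$, with $z_3$ and $\theta$ small,
$$\big((|z_3|+\theta)/3\big)^3\le\max\{|s|,\theta^3\}\le|z_3|+\theta .$$
As $r\downarrow0$ we have $h((r/3)^3)/h(r)\to1$ and $r/h(r)\to0$. So for small $z_3$ and $\theta$, the modified $h(s)$ lies in $[0.9\tau,\tau]$, and $\theta<0.1\tau$. The average of the modified function therefore has:

- $\partial_2\ge1$ if $z_2\ge2.2\tau$;
- $\partial_2\le-1$ if $z_2\le1.6\tau$;
- $\partial_1=1$ otherwise, since the indicator then equals $1$ on $B(z,\theta)$.

Hence $|\partial_1F^k|+|\partial_2F^k|\ge1/2$ on a fixed neighbourhood of $0$ for all large $k$. In this neighbourhood $F^k$ has no stationary point relative to $K$, or to any relaxation $K+B(0,\epsilon)$.

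We return to problem (1), (2), with $K$ closed and all $F_i$ locally integrable. Our assumptions are as follows; continuity and semicontinuity refer to the topology of $R^n$.

**(H1)** For each $0\le i\le p$, the function $F_i$ is locally bounded below. Either it is lsc at every point of $K$, or it is mean lsc at every point of $K$ and (M1) holds.

**(H2)** For each $i>p$, either $F_i$ is continuous at every point of $K$, or (M2) holds.

Fix a feasible point $x$ at which the values $F_0(x),\dots,F_p(x)$ are finite and accessible. Put
$$a_i=\underline F_i(x)\quad(0\le i\le p),\qquad a_i=0\quad(i>p).$$
Under (H1) these numbers are finite, and $a_i\le F_i(x)\le0$ for $1\le i\le p$.

**Definition 4.1** *A multiplier system at $x$ is a collection of pairs $(\lambda_i,v_i)\in R\times R^n$, $0\le i\le m$, not all zero, such that:*

*(a) $\lambda_i\ge0$ for $0\le i\le p$, and $\lambda_ia_i=0$ for $1\le i\le p$;*

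*(b) if $\lambda_i\ne0$, then $v_i\in\lambda_i\partial_\psi F_i(x|a_i)$; if $\lambda_i=0$, then $v_i\in\partial_\psi^\infty F_i(x|a_i)$ for $i\le p$, and $v_i\in\pm\partial_\psi^\infty F_i(x|a_i)$ for $i>p$;*

*(c) $-(v_0+\dots+v_m)\in N_K(x)$.*

*Condition* **(Q)** *holds at $x$ if there is no multiplier system with $\lambda_0=0$.*

Note that (a) gives $\lambda_i=0$ whenever $1\le i\le p$ and $F_i(x)<0$.

As in proofs based on the extremal principle [14], we work in the space of points $y=(z,t)\in R^n\times R^{m+1}$, where $t=(t_0,\dots,t_m)$. For $\beta\ge0$ let
$$\Omega_\beta=K\times R\times(-\infty,-\beta]^p\times\{0\}^{m-p}.$$
Define the closed sets
$$\Gamma_i^k=\{y\mid F_i^k(z)\le t_i\},\qquad \Gamma_i^\infty=\{y\mid \underline F_i(z)\le t_i\}\qquad(i\le p),$$
$$\Gamma_i^k=\{y\mid F_i^k(z)= t_i\},\qquad \Gamma_i^\infty=\{y\mid \underline F_i(z)\le t_i\le\overline F_i(z)\}\qquad(i> p).$$
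By Lemma 3.1(i) and (ii), $\Gamma_i^k\to\Gamma_i^\infty$. That is, cluster points of sequences $y^k\in\Gamma_i^k$ lie in $\Gamma_i^\infty$, and the distance $d(y,\Gamma_i^k)$ tends to zero for each $y\in\Gamma_i^\infty$. Put
$$X=\Omega_0\cap\bigcap_{i=0}^m\Gamma_i^\infty,\qquad \bar y=(x,a_0,\dots,a_m).$$
By (4) and (5), $\bar y\in X$.

The following error bound is of a standard type (see Ioffe [8] and Kruger [9]). All normals below are limiting normals.

**Lemma 4.1** *Let $S_1,\dots,S_L$ be nonempty closed sets, and let $c,\delta>0$. Suppose that*
$$\Big\|\sum_l\xi_l\Big\|\ge c\Big(\sum_l\|\xi_l\|^2\Big)^{1/2}\quad\text{whenever } \xi_l\in N_{S_l}(y_l),\ \ y_l\in S_l\cap B(\bar y,\delta). \tag{6}$$
*Put $D(y)=(\sum_ld(y,S_l)^2)^{1/2}$. If $\|y-\bar y\|+(1+2/c)D(y)\le\delta$, then $d(y,\bigcap_lS_l)\le 2D(y)/c$.*

**Proof.** Let $y'$ minimize $D(\cdot)+\frac c2\|\cdot-y\|$. Then $D(y')\le D(y)$ and $\|y'-y\|\le2D(y)/c$. It suffices to show that $D(y')=0$.

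Suppose not, and let $y_l\in S_l$ be nearest to $y'$. Then $y_l\in B(\bar y,\delta)$ and $\xi_l=y'-y_l\in N_{S_l}(y_l)$. The function $\Phi=(\sum_l\|\cdot-y_l\|^2)^{1/2}$ majorizes $D$ and equals it at $y'$. So $y'$ minimizes $\Phi+\frac c2\|\cdot-y\|$. It follows that
$$\Big\|\sum_l\xi_l\Big\|\Big/D(y')=\|\nabla\Phi(y')\|\le c/2,$$
which contradicts (6). □

**Lemma 4.2** *Assume (Q). There are positive constants $c,\delta,\beta^*,C$, an index $k^*$ and a neighbourhood $U$ of $\bar y$ such that, for $0\le\beta\le\beta^*$:*

*(i) the sets $\Omega_\beta,\Gamma_0^{k_0},\dots,\Gamma_m^{k_m}$ satisfy (6) for all finite $k_i\ge k^*$;*

*(ii) for all $y\in U$ and all $k_i\ge k^*$, finite or infinite,*
$$d\Big(y,\ \Omega_\beta\cap\bigcap_i\Gamma_i^{k_i}\Big)\le C\Big(d(y,\Omega_\beta)+\sum_id(y,\Gamma_i^{k_i})\Big). \tag{7}$$

**Proof.** Let $e_0,\dots,e_m$ be the coordinate vectors of $R^{m+1}$. For finite $k$, a normal to $\Gamma_i^k$ at $(z,t)$ has the form
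$$\tau(\nabla F_i^k(z),-e_i),\qquad \tau\ge0\text{ if } i\le p,\qquad \tau=0\text{ unless }F_i^k(z)=t_i. \tag{8}$$
A normal to $\Omega_\beta$ at $(z,t)$ has the form
$$(v,\mu),\qquad v\in N_K(z),\qquad\mu_0=0,\qquad \mu_i\ge0,\ \ \mu_i(t_i+\beta)=0\quad(1\le i\le p). \tag{9}$$

Suppose that normals (8) converge while $k\to\infty$ and their base points tend to $\bar y$. The limit is then $(v_i,-\lambda_ie_i)$, where $(\lambda_i,v_i)$ satisfies (b). This is trivial if the limit is zero. Otherwise $\tau\ne0$ eventually, so $F_i^k(z)=t_i\to a_i$, and (b) follows along a subsequence on which $\tau$ has constant sign.

If (i) fails for all choices of the constants, there are $\beta\to0$, $k_i\to\infty$ and normals at points tending to $\bar y$ whose squared norms add up to $1$ and whose sum tends to $0$. Pass to limits $(v,\mu)$ and $(v_i,-\lambda_ie_i)$. Then $\mu_i=\lambda_i$ for all $i$, and $v=-\sum_iv_i$. In particular the pairs $(\lambda_i,v_i)$ are not all zero. Since $N_K$ has closed graph, (8) and (9) show that they form a multiplier system with $\lambda_0=0$. This contradicts (Q).

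For (ii), note that $d(\bar y,\Omega_\beta)\le\sqrt p\,\beta$ and $d(\bar y,\Gamma_i^k)\to0$. After decreasing $\beta^*$ and increasing $k^*$, Lemma 4.1 therefore applies to all $y$ in a fixed neighbourhood $U$ of $\bar y$. This gives (7) for finite indices, with $C=2/c$.

Now let some of the indices tend to infinity. For each of them $\limsup_k d(y,\Gamma_i^k)\le d(y,\Gamma_i^\infty)$. The points of the intersections nearest to $y$ stay bounded, and their cluster points lie in the intersection of the limit sets. So (7) passes to the limit. □

The set $X$ is built from envelopes, and its points need not be feasible for the original problem. The key step is to show that under (Q) a dense set of them is. The proof uses the freedom in (7) to smooth one function at a time.

**Proposition 4.1** *Assume (H1), (H2) and (Q). There is an open neighbourhood $V$ of $\bar y$ such that, on a dense $G_\delta$ subset of $X\cap V$,*
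$$F_i(z)\le t_i\quad(0\le i\le p),\qquad F_i^-(z)\le0\le F_i^+(z)\quad(i>p). \tag{10}$$

**Proof.** Neither $X$ nor (10) involves the mollifiers. If (M1) holds, replace $\psi^k$ by $\psi^k(\cdot+s^k)$ and $\rho_k$ by $2\rho_k$. This shifts the argument of each $F_i^k$ by $s^k\to0$, and it preserves (Q) and (M2). We may thus assume $s^k=0$.

Shrink the neighbourhood $U$ of Lemma 4.2 to the form $\{\|z-x\|<\epsilon,\ \max_i|t_i-a_i|<\epsilon\}$, and put
$$V=\{(z,t)\in U\mid \underline F_i(z)>a_i-\epsilon\ \text{ for } 0\le i\le p\}.$$
This set is open and contains $\bar y$. The space $X\cap V$ is locally compact, so by Baire's theorem it suffices to treat each index $i$ separately.

*Case 1: $i\le p$ and $F_i$ is lsc at the points of $K$, or $i>p$ and $F_i$ is continuous at the points of $K$.* The required relation holds on all of $X$, by Proposition 2.1(i) and (4).

*Case 2: $i\le p$, $F_i$ is mean lsc at the points of $K$, and (M1) holds.* For $N=1,2,\dots$ consider the open sets
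$$O_N=\{(z,t)\mid A_rF_i(z)<t_i+1/N\ \text{ for some } r\in(0,1/N)\}.$$
On $X\cap\bigcap_NO_N$ we have $F_i(z)\le F_i^\flat(z)\le t_i$. It remains to show that each $y=(z,t)\in X\cap V$ is a limit of points of $X\cap O_N$.

Apply (7) with all indices infinite and $\beta\downarrow0$. It shows that $y$ is a limit of points of $X$ with $t_1,\dots,t_p<0$. So we may assume that $y$ itself has this property.

Put $\alpha=\underline F_i(z)\in(a_i-\epsilon,t_i]$, and let $y'$ be $y$ with $t_i$ replaced by $\alpha$. Then $y'\in X\cap U$. Apply (7) at $y'$ with $\beta=0$, $k_i=k$ and the other indices infinite. We obtain points
$$y^k=(z^k,t^k)\in\Omega_0\cap\Gamma_i^k\cap\bigcap_{l\ne i}\Gamma_l^\infty,\qquad y^k\to y'.$$
In particular $\limsup_kF_i^k(z^k)\le\alpha$. Let $w^k$ be the points given by Lemma 3.2.

Let $\hat y^k$ be $y^k$ with $t_i^k$ replaced by $\max\{t_i,\underline F_i(w^k)\}$. Then $\hat y^k\to y$, and $\hat y^k\in\Gamma_l^\infty$ for $l\ne i$. Also $\hat y^k\in\Omega_0$ for large $k$, because $i=0$ or $t_i<0$. Finally,
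$$d(\hat y^k,\Gamma_i^\infty)\le\|w^k-z^k\|=o(r_k).$$
By (7) with all indices infinite, there are points $\tilde y^k=(\tilde z^k,\tilde t^k)\in X$ with $\|\tilde y^k-\hat y^k\|=o(r_k)$. For large $k$ we have $B(\tilde z^k,r_k/2)\subseteq B(z^k,r_k)$, and Lemma 3.2 gives
$$A_{r_k/2}F_i(\tilde z^k)\le\alpha+2^nA_{r_k}|F_i-\alpha|(z^k)\le t_i+o(1).$$
Thus $\tilde y^k\to y$, and $\tilde y^k\in X\cap O_N$ for large $k$.

*Case 3: $i>p$ and (M2) holds.* Consider the open sets
$$O_N=\{(z,t)\mid F_i^k(w)=0\ \text{ for some } k\ge N\text{ and some } w \text{ with } \|w-z\|<(C+1)\rho_k\}.$$
Let $y\in X\cap V$. By (7) there are points $y^k=(z^k,t^k)\to y$ in $\Omega_0\cap\Gamma_i^k\cap\bigcap_{l\ne i}\Gamma_l^\infty$. They satisfy $F_i^k(z^k)=0$, and Lemma 3.1(iii) gives $d(y^k,\Gamma_i^\infty)\le\rho_k$. A second application of (7) yields points of $X$ within $C\rho_k$ of $y^k$. These points tend to $y$ and eventually lie in $O_N$. So each $O_N$ meets $X\cap V$ in a dense set.

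Let $(z,t)\in\bigcap_NO_N$, and suppose that $F_i^-(z)>0$. Then $A_r(s-F_i)_+(z)\to0$ for some $s>0$. For infinitely many $k$ there is a point $w$ as in the definition of $O_N$, and (M2) gives
$$s=s-F_i^k(w)\le\int(s-F_i(u))_+\,\psi^k(w-u)\,du\le\text{const}\cdot A_{(C+2)\rho_k}(s-F_i)_+(z).$$
The right side tends to zero, a contradiction. Hence $F_i^-(z)\le0$. Symmetrically, $F_i^+(z)\ge0$. □

We can now prove the main result.

**Theorem 4.1** *Let $K$ be closed, and let the locally integrable functions $F_0,\dots,F_m$ and the mollifiers satisfy (H1) and (H2). Let $x$ be a local minimizer of problem (1), (2), with equalities read as in (5). Suppose that the values $F_0(x),\dots,F_p(x)$ are finite and accessible. Then there is a multiplier system at $x$.*

*If there is none with $\lambda_0=0$, then moreover $F_0(x)=\underline F_0(x)$, and for all large $k$ there are points $z^k\in K$ and numbers $\lambda_i^k$ such that:*

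*(i) $z^k\to x$ and $F_0^k(z^k)\to F_0(x)$, with $F_i^k(z^k)\le0$ for $1\le i\le p$ and $F_i^k(z^k)=0$ for $i>p$;*

*(ii) $\lambda_0^k\to1$, while $\lambda_i^k\ge0$ and $\lambda_i^ka_i\to0$ for $1\le i\le p$;*

*(iii) the sequences $\lambda_i^k$ and $\lambda_i^k\nabla F_i^k(z^k)$ are bounded, and*
$$d\Big(-\sum_{i=0}^m\lambda_i^k\nabla F_i^k(z^k),\ N_K(z^k)\Big)\to0 .$$

**Proof.** If (Q) fails, there is nothing to prove. Assume (Q), and take $V$ from Proposition 4.1. Shrink it so that $F_0(z)\ge F_0(x)$ whenever $(z,t)\in V$ and $z$ is feasible.

If $(z,t)\in X\cap V$ satisfies (10), then $z$ is feasible and $t_0\ge F_0(z)\ge F_0(x)$. By density,
$$t_0\ge F_0(x)\quad\text{on } X\cap V. \tag{11}$$
At $\bar y$ this reads $a_0\ge F_0(x)$. Accessibility then gives $a_0=F_0(x)$.

With (11) available, we can use the quadratic perturbation of [5]. Let $W\subset V$ be a closed ball centred at $\bar y$, and put
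$$X^k=\Omega_0\cap\bigcap_i\Gamma_i^k,\qquad \phi(y)=t_0+\|y-\bar y\|^2.$$
By (7), $d(\bar y,X^k)\to0$. So for large $k$ the function $\phi$ has a minimizer $y^k=(z^k,t^k)$ on $X^k\cap W$, and $\limsup_k\phi(y^k)\le a_0$. Any cluster point $y$ of this sequence lies in $X\cap W$ and has $\phi(y)\le a_0$. By (11) it equals $\bar y$. Thus $y^k\to\bar y$. Since $F_0^k(z^k)\le t_0^k\to a_0$, Lemma 3.1(i) gives $F_0^k(z^k)\to a_0$. This proves (i).

For large $k$ the point $y^k$ is interior to $W$, so $-\nabla\phi(y^k)\in N_{X^k}(y^k)$. We use the intersection rule [15, Theorem 6.42]: if normals to finitely many closed sets at a common point can sum to zero only when all of them vanish, then every normal to the intersection at that point is a sum of such normals. Its hypothesis holds by Lemma 4.2(i). Hence
$$(0,-e_0)-2(y^k-\bar y)=(v^k,\mu^k)+\sum_{i=0}^m\lambda_i^k(\nabla F_i^k(z^k),-e_i), \tag{12}$$
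with terms of the forms (9) and (8). By (6), every term is bounded.

The $z$-component of (12) now gives (iii). The $t$-components give $\lambda_0^k\to1$ and $\lambda_i^k-\mu_i^k\to0$ for $i\ge1$. If $1\le i\le p$ and $a_i<0$, then $\mu_i^k=0$ for large $k$. This proves (ii).

Finally, pass to a subsequence along which all terms of (12) converge. As shown after (9), the limits of $(\lambda_i^k,\lambda_i^k\nabla F_i^k(z^k))$ satisfy (b). By (ii) and (iii) they satisfy (a) and (c), with $\lambda_0=1$. □

**Corollary 4.1** *Let $F$ be locally integrable and locally bounded below. Let $x$ be a local minimizer of $F$ on a closed set $K$, with $F(x)$ finite. Then (3) holds, with the subgradient sets of Definition 3.2 at the level $t=\underline F(x)$, in each of the following cases:*

*(i) $F=F^\flat$ on $K$, and (M1) holds;*

*(ii) $F$ is mean lsc at the points of $K$, $F(x)$ is accessible, and (M1) holds;*

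*(iii) $F$ is lsc at the points of $K$, and $F(x)$ is accessible.*

**Proof.** By (4), case (i) is contained in case (ii). Apply Theorem 4.1 with $m=0$. Take $g=v_0/\lambda_0$ if $\lambda_0>0$, and $g=v_0\ne0$ otherwise. □

By Proposition 2.1(ii), case (iii) contains [5, Theorem 4.1]. Case (i) covers Example 4.1, where (3) must hold through an infinite subgradient.

**Remark.** Let the functions $F_i$ have polynomial growth, and let the equality constraints, if any, be continuous. Then the existence of a multiplier system also holds for Gaussian densities with covariance $\theta_k^2I$, $\theta_k\downarrow0$. To see this, cut them off smoothly between the radii $\sqrt{\theta_k}$ and $2\sqrt{\theta_k}$, and renormalize. The resulting mollifiers satisfy (M1). The functions $F_i^k$ and their gradients change by $o(1)$, locally uniformly, so the sets of Definition 3.2 do not change.

The remaining examples delimit the result. For $K=\{z_3=0\}$, condition (3) fails at $0$ whenever, for some $c>0$,
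$$|\partial_1F^k|+|\partial_2F^k|\ge c\,(1+|\partial_3F^k|) \tag{13}$$
on a fixed neighbourhood of $0$ for all large $k$.

**Example 4.2** *Limiting subgradients cannot replace mollifier subgradients, and (M1) cannot be omitted.*

Let $b(z_2,z_3)$ be the indicator of $\{|z_2|\le z_3^2,\ z_3\ne0\}$, and put
$$F(z)=z_1^2+|z_2|-q(z_1)b=z_1-1+|z_2|+q(z_1)(1-b).$$
Every point of $K$ is a Lebesgue point, and $0$ is a strict minimizer on $K$. So (3) holds for dilations.

First consider the limiting and horizon subdifferentials $\partial$ and $\partial^\infty$ of [15, Definition 8.3]. Points near $0$ at which $F$ is near $0$ are of two kinds. On the $z_1$-axis $F$ is not lsc and has no regular subgradients. On $\{|z_2|>z_3^2\}$ it has gradient $(2z_1,\pm1,0)$. Hence
$$\partial F(0)=\{(0,\pm1,0)\},\qquad\partial^\infty F(0)=\{0\},$$
and the analogue of (3) fails.

It also fails for the lsc envelope, which here is $\underline F$. Near $0$, the values of $\underline F$ close to $\underline F(0)=-1$ are taken on $\{|z_2|\le z_3^2\}$. Each regular subgradient $g$ there has $g_1=1$. At boundary points with $z_3\neq0$ it has the form $(1,\pm(1+s),-2sz_3)$ with $s\ge0$, and at the other points $g_3=0$. Thus all limiting subgradients at $0$ have $g_1=1$, and all horizon subgradients have $g_3=0$.

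Next, let $\varphi$ be a smooth density supported in $[-1,1]$, and write $\varphi_\sigma=\sigma^{-1}\varphi(\cdot/\sigma)$. Take
$$\psi^k(z)=\varphi_\sigma(z_1)\varphi_\sigma(z_2)\varphi_\ell(z_3),\qquad \ell=1/k,\quad\sigma=\ell^6.$$
On $\{z_2>0,\ |z_3|<1/2\}$ the function $b$ is nonincreasing along both directions $(1,\pm1)$. For $z$ near $0$ with $z_2>\sigma$, this gives $\partial_2b^k\le-|\partial_3b^k|$. Therefore $|\partial_2F^k|\ge1+|\partial_3F^k|$. The case $z_2<-\sigma$ is symmetric.

If $|z_2|\le\sigma$, then within the averaging window $1-b$ vanishes outside a slab $|u_3|\le\sqrt{2\sigma}$. Hence
$$1-b^k=O(\sqrt\sigma/\ell),\qquad\partial_3b^k=O(\sqrt\sigma/\ell^2),$$
so $\partial_1F^k\to1$ and $\partial_3F^k\to0$ uniformly. Thus (13) holds and (3) fails.

Since $F$ is continuous at $(0,z_2,0)$ for $z_2\ne0$, this also shows that the standing semicontinuity assumption of [5] is needed when the mollifiers are arbitrary.

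**Example 4.3** *The condition $F=F^\flat$ cannot be weakened to $F^\flat\le F\le F^\sharp$, even for dilations.*

In the $(z_2,z_3)$-plane, call $\{|z_3|\le1,\ f(z_3)\le z_2\le g(z_3)\}$ a *strip* if $f<g$ and both functions have Lipschitz constants less than $1$. Its *sections* are the intervals with $z_3$ fixed. We construct decreasing sets $E_k$, starting from $E_1=[-1,1]^2$. Each is a finite union of disjoint strips and has the origin as the midpoint of a section.

Given $E_k$, choose $0<\theta_k<\theta_{k-1}/2$, where $\theta_0=1/2$. Take it so small that $B(0,\theta_k)\subset E_k$ and no disc of radius $2\theta_k$ meets two of the bounding graphs. Put $\epsilon_k=\theta_k^4$. Let $\chi(z_3)\in[\epsilon_k,1-\epsilon_k]$ be a Lipschitz function equal to $\epsilon_k$ for $|z_3|\le\epsilon_k$ and to $1-\epsilon_k$ for $|z_3|\ge2\epsilon_k$.

Divide every section of every strip into $N$ equal intervals, with $N\ge2/\epsilon_k$ odd. In each interval keep the concentric closed subinterval of relative length $\chi(z_3)$. The new bounding functions are fixed convex combinations of $f$ and $g$, plus or minus $(g-f)\chi/(2N)$. For large $N$ their Lipschitz constants are less than $1$. This defines $E_{k+1}$.

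Let $E=\bigcap_kE_k$. Step $k$ removes area at most $12\epsilon_k$, so
$$\text{area}(E_k\setminus E)\le24\,\theta_k^4. \tag{14}$$
Thus the fraction of $B(0,\theta_k)$ filled by $E$ tends to $1$. On the other hand, $E_{k+1}$ fills at most the fraction $2\epsilon_k$ of any axis-parallel square of half-side $\epsilon_k$ centred on the line $z_3=0$. The function $G(z)=z_1-\mathbf 1_E(z_2,z_3)$ therefore has $G^\flat(0)=-1$ and $G^\sharp=z_1$ on $K$.

Define $F=G^\sharp$, except that $F(0)=-1$. Then $F=G$ almost everywhere, $F^\flat\le F\le F^\sharp$ everywhere, and $0$ is a strict local minimizer of $F$ on $K$.

Take the dilations by $\theta_k$ of any kernel supported in $B(0,1)$. Clearly $\partial_1F^k=1$. On a disc of radius $2\theta_k$ near the origin, $\mathbf 1_{E_k}$ is constant or is the indicator of one side of a bounding graph. It is therefore monotone, in the same sense, along both directions $(1,\pm1)$. So its $k$-th averaged function satisfies $|\partial_3|\le|\partial_2|$. By (14), replacing $E_k$ by $E$ changes the gradient by $O(\theta_k)$. Hence
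$$|\partial_3F^k|\le|\partial_2F^k|+O(\theta_k),$$
and (13) holds.

The scales in Example 4.3 decrease very fast. We do not know whether values up to $F^\sharp$ can be admitted when $\theta_k/\theta_{k+1}$ is bounded, or whether local boundedness from below can be dropped in Corollary 4.1(i).

## 5 On approximation by smooth problems

For computation, Ermoliev and Norkin [5] minimize $F^k$ over a relaxed set $K+B(0,\epsilon)$, because minimization over $K$ itself may give a wrong value. Under (Q) no relaxation is needed, even if $F$ is not lsc and does not attain its infimum. For $m=0$, condition (Q) reads
$$\partial_\psi^\infty F(x|\underline F(x))\cap(-N_K(x))=\{0\}. \tag{15}$$

**Proposition 5.1** *Let $m=0$, let $K$ be nonempty and compact, and let $F$ be locally integrable and satisfy (H1). Suppose that at each $x\in K$ the value $F(x)$ is finite and accessible, and (15) holds. Then*
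$$\lim_k\min_KF^k=\inf_KF.$$
*Every cluster point of a sequence of minimizers of $F^k$ on $K$ is the limit of a minimizing sequence for $F$ on $K$.*

**Proof.** Lemma 4.2 and Proposition 4.1 do not use optimality, so they apply at every $x\in K$. By (7), there are points $z^k\in K$ with $z^k\to x$ and $\limsup_kF^k(z^k)\le\underline F(x)$. Together with Lemma 3.1(i) and compactness, this shows that $\min_KF^k\to\min_K\underline F$, and that cluster points of minimizers minimize $\underline F$ on $K$.

By Proposition 4.1, each $x\in K$ is the limit of points $w^\nu\in K$ with $\limsup_\nu F(w^\nu)\le\underline F(x)$. Since $\underline F\le F$ on $K$, we get $\inf_KF=\min_K\underline F$. Both assertions follow. □

Condition (15) allows very irregular functions. If $F(z)=f(z)+g(z_1)$, with $f$ of class $C^1$ and $g$ bounded and measurable, then (15) holds whenever $N_K(x)$ contains no nonzero multiple of the first coordinate vector.

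The condition cannot be omitted. In Example 4.1, with $K$ cut down to a closed disc about the origin, $\min_KF=0$, while $F^k(0,2h(\theta_k),0)\to-1$.

## References

[1] Batukhtin V.D. and Maiboroda L.A. (1984), *Optimization of Discontinuous Functions*, Nauka, Moscow. (In Russian).

[2] Bigil'deeva T.B. and Rolshchikov V.E. (2013), On the approaches to optimization of discontinuous functions based on the approximate gradient, Vestnik Chelyabinsk. Gos. Univ., Issue 16, pp. 34-45.

[3] Blot J. (2014), On the multiplier rules, arXiv:1409.2087.

[4] Burke J.V. and Hoheisel T. (2012), Epi-convergent smoothing with applications to convex composite functions, arXiv:1208.6591.

[5] Ermoliev Yu.M. and Norkin V.I. (1996), Constrained Optimization of Discontinuous Systems, Working Paper WP-96-078, IIASA, Laxenburg, Austria.

[6] Ermoliev Yu.M., Norkin V.I. and Wets R.J-B. (1995), The minimization of semicontinuous functions: mollifier subgradients, SIAM J. Control Optim., Vol. 33, pp. 149-167.

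[7] Evans L.C. and Gariepy R.F. (1992), *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton.

[8] Ioffe A.D. (1979), Regular points of Lipschitz functions, Trans. Amer. Math. Soc., Vol. 251, pp. 61-69.

[9] Kruger A.Y. (2006), About regularity of collections of sets, Set-Valued Analysis, Vol. 14, pp. 187-206.

[10] Kruger A.Y. and Mehlitz P. (2021), Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, arXiv:2110.07268.

[11] Lara F. and Ramos A. (2026), On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166.

[12] Li H. and Cui Y. (2023), Variational theory and algorithms for a class of asymptotically approachable nonconvex problems, arXiv:2307.00780.

[13] Miasojedow B. and Zakrzewski K. (2026), Stochastic mollified gradient descent: zeroth-order optimization of Borel measurable objectives, arXiv:2612.07387.

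[14] Mordukhovich B.S. (2006), *Variational Analysis and Generalized Differentiation*, Vols. I, II, Springer-Verlag, Berlin.

[15] Rockafellar R.T. and Wets R.J-B. (1998), *Variational Analysis*, Springer-Verlag, Berlin.

[16] Royset J.O. (2022), Consistent approximations in composite optimization, arXiv:2201.05250.

[17] Warga J. (1975), Necessary conditions without differentiability assumptions in optimal control, J. Differential Equations, Vol. 18, pp. 41-62.
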